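# Beyond Exact Advice: The Optimal Smoothness–Robustness Tradeoff for MDPs with Q-Value Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin, Ren and Wierman showed that, in a single-trajectory time-varying Markov Decision Process (MDP), an algorithm can be asymptotically optimal under exact Q-value advice while keeping the ratio $R$ of a robust baseline under inaccurate advice. We determine how far this extends to nearly exact advice. Under their assumptions, every $(R+o(1))$-robust algorithm has ratio at least $R-o(1)$ on some instances where simply following the advice gives $1+o(1)$. We then find the exact price of avoiding this failure. For costs in $[1,\kappa]$, the best ratio of an $(R+\delta)$-robust algorithm at relative advice error $e\in(0,R-1)$ is asymptotically
$$R-(R-1-e)\min\Big\{1,\frac{(\kappa-1)\,\delta}{(\kappa-R)\,e}\Big\}.$$
We also give, in closed form, the best robustness compatible with staying within a given factor of the advice's own regret. Both frontiers are attained by switching permanently to the baseline at a random threshold. The lower bounds hold for all randomized algorithms, even with a scalar state, deterministic transitions and exactly predicted state values.

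## 1 Introduction

Learning-augmented algorithms are commonly assessed by their *consistency*, the guarantee under perfect advice, and their *robustness*, the guarantee under the worst advice [2, 3]. A learned model is seldom perfect. The practical value of consistency therefore depends on *smoothness*, meaning how the guarantee deteriorates as the error grows.

Li, Lin, Ren and Wierman [1] study single-trajectory MDPs in which the agent has predicted Q-values $\widetilde Q$, their greedy policy $\widetilde\pi$, and a baseline $\overline\pi$ with ratio $R$ (written $\mathsf{ROB}$ in [1]). Their projection pursuit policy, PROP, accumulates temporal-difference errors and abandons the advice once the sum is too large. By the revised Theorem 5.4 of [1], it is $(1+o(1))$-consistent and $(R+o(1))$-robust.

That theorem concerns the two ends of the error range. The discussion in [1, Section 1.1] suggests something stronger: that Q-values allow the agent to approach whichever of $\widetilde\pi$ and $\overline\pi$ is better. This is plausible, because the Q-values let the agent measure its accumulated suboptimality up to $o(T)$. PROP never returns to advice it has abandoned, but a different algorithm could test the advice again and resume following it. This leads to our question:

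*Can **any** algorithm exploit **nearly exact** Q-value advice while keeping the robustness of the baseline, and if not, how much robustness must it give up?*

### 1.1 Contributions

The answer to the first part is no. The answer to the second is governed by one constant. With stage costs normalized to $[1,\kappa]$ and $1<R<\kappa$, put
$$D:=\kappa-1,\qquad \omega:=\frac{\kappa-R}{\kappa-1}\in(0,1).$$

**The frontier at each error level.** Guaranteeing ratio $1+e$ at relative error $e$ requires robustness $R+\omega e$, and this robustness suffices. The Pareto frontier is the segment from $(1+e,R+\omega e)$ to $(R,R)$ (Theorem 5.2). The obstruction appears at every scale. If an algorithm's cost never exceeds $R$ times the optimum plus $\Delta$, then a total error much larger than $\Delta+1$ can remove the entire benefit of the advice (Theorem 5.3).

**Permanent switching suffices.** Measure advice by its own regret. Then every algorithm is matched, at all levels simultaneously, by a permanent switch at a random threshold. For the Q-value error, the same holds up to a term that vanishes as the Lipschitz bound on the advice grows (Theorem 5.4).

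**The price of pursuing the better policy.** The best robustness of an algorithm whose regret is at most $\Lambda>1$ times that of $\widetilde\pi$, up to $o(T)$, is exactly
$$1+\Lambda D\big(1-(1-1/\Lambda)^{1-\omega}\big)$$
(Theorem 5.5).

The lower bounds use a system in which the baseline contracts the state geometrically, while the cost of restoring that state keeps growing. The upper bounds need a sharper analysis of switching. The proof in [1] charges $R>1$ for each unit of suboptimality incurred before the switch. We lower this charge to the optimal value $\omega<1$.

### 1.2 Related Work

**MDPs and Value Advice.** The closest work is [1], whose model, assumptions and monitoring statistic we use. Its impossibility result, Theorem 5.3 there, concerns one black-box procedure. Ours apply to all algorithms with full access to the predicted Q-values. They leave Theorem 5.4 of [1] intact and rule out the stronger reading above. Golowich and Moitra [4] study Q-value advice in episodic tabular MDPs, where the learner interacts with the same MDP repeatedly. Value predictions have also been studied for metrical task systems [5].

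**Smoothness and Brittleness.** Angelopoulos, Dürr, Elenter and Lefki [6] showed that Pareto-optimal algorithms for one-way trading are *brittle* under small errors, and proposed studying whole error profiles. Benomar and Perchet [7] smooth brittle algorithms by randomizing predictions or thresholds. Three-way tradeoffs for one-max search appear in [8]. For caching, all three objectives have recently been optimized together [9]. We know of no earlier tight tradeoff between smoothness and robustness in the model of [1].

**Ski Rental.** Random thresholds and the equalizing argument used to optimize them come from ski rental [10]. As $\kappa\to\infty$, our closed form reduces to the curve of [2, 11], with our smoothness playing the role of their robustness. What is new here is the reduction in both directions between a rent-or-buy problem and general MDP algorithms, which may mix actions, explore, and switch back and forth.

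## 2 Problem Setting

We use the model of [1]. Let $[T]=\{0,\dots,T-1\}$. States lie in a subset $\mathcal X$ of a normed space, and actions lie in a compact convex set $\mathcal U$ of diameter $\gamma$. The product $\mathcal X\times\mathcal U$ carries the sum of the two norms. The initial state $x_0$ is fixed.

At time $t\in[T]$ the agent plays $u_t$, then observes its cost $c_t(x_t,u_t)$ and the state $x_{t+1}\sim P_t(\cdot\mid x_t,u_t)$. It does not know $c_t$ or $P_t$. Policies may be randomized and history dependent.

Let $J(\pi)$ be the expected total cost of $\pi$ and $J^\star$ its minimum. The *dynamic regret* is $\mathsf{DR}(\pi)=J(\pi)-J^\star$, and the *ratio of expectations* is $J(\pi)/J^\star$. The optimal value functions are $Q_t^\star$ and $V_t^\star=\min_uQ_t^\star(\cdot,u)$, with $V_T^\star=0$. As in [1], we assume the usual measurability conditions and that minima over actions are attained.

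**Assumption 1 (Costs).** Each $c_t$ is $L_C$-Lipschitz and takes values in $[1,\kappa]$.

This is the condition $c_0\le c_t\le c_1$ of [1, Appendix D.2], after dividing by $c_0$. In particular, $T\le J^\star\le\kappa T$.

## 3 Smoothness and Robustness in MDPs

### 3.1 Restartable Wasserstein-Robust Baselines

For a law $\nu$ of $(x_t,u_t)$, let $\nu_{t:t'}$ be the law of $(x_{t'},u_{t'})$ when the baseline $\overline\pi$ is followed after time $t$. Thus $\nu_{t:t}=\nu$. Let $U_t(x)$ be the baseline's cost-to-go, with $U_T=0$.

**Assumption 2 (Baseline).**

(a) For a fixed $p\ge1$, there is a function $s\ge0$ with $\sum_is(i)\le C_s$ such that the $p$-Wasserstein distance satisfies
$$W_p(\nu_{t:t'},\nu'_{t:t'})\le s(t'-t)\,W_p(\nu,\nu')$$
whenever $t\le t'<T$ and $W_p(\nu,\nu')\le\gamma$.

(b) We have $J(\overline\pi)\le RJ^\star$, and $U_t(x)\le RV_t^\star(x)+\rho_T$ at every reachable state.

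### 3.2 Smoothness and Robustness for RoE

The advice is a sequence $(\widetilde Q_t)$ with greedy policy $\widetilde\pi$ and state values $\widetilde V_t=\min_u\widetilde Q_t(\cdot,u)$.

**Assumption 3 (Advice).** Each $\widetilde Q_t$ is $L_Q$-Lipschitz in the action, and $\|\widetilde Q_t-Q_t^\star\|_\infty\le q_T$.

**Assumption 4 (Noise).** Under every policy, the martingale
$$M_t=\sum_{i=1}^t\Big(V_i^\star(x_i)-\mathbb E\big[V_i^\star(x_i)\mid x_{i-1},u_{i-1}\big]\Big)$$
satisfies $\mathbb P(\max_t|M_t|>b_T)\le\alpha_T$.

Fix $1<R<\kappa$ and the constants $\gamma,p,L_C,C_s,L_Q$. Fix sequences $q_T,\rho_T,b_T=o(T)$ and $\alpha_T=o(1)$. Let $\mathcal C_T$ be the class of horizon-$T$ instances satisfying Assumptions 1–4. The hypotheses of [1, Theorem 5.4] imply these assumptions, and our hard instances satisfy all of those hypotheses. Algorithms may depend on $T$ and on the class parameters. All asymptotic terms are uniform over $\mathcal C_T$.

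We measure error as in [1, Equation (4)], with supremum norms:
$$\varepsilon=\sum_{t\in[T]}\Big(\|\widetilde Q_t-Q_t^\star\|_\infty+\|\widetilde V_t-V_t^\star\|_\infty\Big).$$

**Definition 1 (Error curves).** For an algorithm $\mathcal A$ and $e\in[0,\infty]$, let $\mathsf{RoE}_{\mathcal A}(e)$ be the supremum of $J(\mathcal A)/J^\star$ over instances in $\mathcal C_T$ with $\varepsilon\le eJ^\star$. Define $\mathsf{RoE}^{\rm adv}_{\mathcal A}(e)$ in the same way, using the constraint $\mathsf{DR}(\widetilde\pi)\le eJ^\star$. The *consistency* of $\mathcal A$ is $\mathsf{RoE}_{\mathcal A}(0)$, and its *robustness* is $\mathsf{RoE}_{\mathcal A}(\infty)$.

One always has $\mathsf{DR}(\widetilde\pi)\le\varepsilon$ (see Appendix C). The better of the two given policies therefore has ratio at most $\min\{1+e,R\}$ under either constraint.

For the lower bounds, the class must be large enough to contain our examples. We call it *nondegenerate* if:

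- $L_Q\gamma\ge D$ and $q_T\ge D$, so neither bound is below the range of a single stage cost;
- $L_C$ and $C_s$ are at least the constants in Lemma 1, which depend only on $\kappa,R,\gamma,L_Q$.

For such a class, set
$$g:=\frac{L_Q\gamma-(R-1)}{D}\ge\omega .$$

## 4 The Randomized Switching Policy (SWITCH)

Let $C_t$ be the cost paid before time $t$. The corrected temporal-difference errors of [1] sum to the observable statistic
$$G_t=C_t+\widetilde V_t(x_t)-\widetilde V_0(x_0).$$

> **Algorithm 1: SWITCH$(\mu)$**, for a distribution $\mu$ on $[0,D]$.
>
> 1. Draw $\theta\sim\mu$.
> 2. Follow $\widetilde\pi$ until the first $\tau\in[T]$ at which $G_\tau>\theta\big(\widetilde V_0(x_0)+q_T\big)+2q_T+b_T$. Set $\tau=T$ if there is no such time.
> 3. Follow $\overline\pi$ from time $\tau$ onward.

This is PROP with a projection radius that is unrestricted before $\tau$ and zero afterward. Its performance is described by
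$$\varphi(\theta,e)=\begin{cases}1+e,&e\le\theta,\\ R+\omega\theta,&e>\theta,\end{cases}\qquad F_\mu(e)=\mathbb E_{\theta\sim\mu}\,\varphi(\theta,e).$$
Since $R-1=(1-\omega)D$, we have
$$R+\omega\theta=1+\theta+(1-\omega)(D-\theta).$$
So $\varphi-1$ is a ski rental cost, with a season of length $e$ and a purchase price that falls linearly to zero at time $D$. The function $F_\mu$ is nondecreasing, with $F_\mu(0)=1$ and $F_\mu(\infty)=R+\omega\,\mathbb E\theta$.

## 5 Main Results

Our first theorem holds for all values of the class parameters. It is proved in Appendix C.

**Theorem 5.1 (Guarantee for SWITCH).** For each instance in $\mathcal C_T$ there is a random variable $\widetilde A\in[0,\varepsilon]$, with mean $\mathsf{DR}(\widetilde\pi)$, such that for every $\mu$,
$$\frac{J(\mathrm{SWITCH}(\mu))}{J^\star}\le\mathbb E\,F_\mu\Big(\frac{\widetilde A}{J^\star}\Big)+O\Big(\frac{q_T+b_T+\rho_T}{T}+\sqrt{\alpha_T}+\frac1{\sqrt T}\Big).$$
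In particular, $\mathsf{RoE}_{\mathrm{SWITCH}(\mu)}(e)\le F_\mu(e)+o(1)$, uniformly in $e$ and $\mu$.

The choice $\theta=0$ recovers the asymptotic guarantee of [1]. For the remaining results, **the class is assumed nondegenerate**. The lower bounds hold even if the algorithm receives all the functions $\widetilde Q_0,\dots,\widetilde Q_{T-1}$ in advance. Proofs are in Appendix D.

### 5.1 A Single Error Level

**Theorem 5.2 (Exact frontier).** Fix $0<e<R-1$. An algorithm with
$$\mathsf{RoE}_{\mathcal A}(e)\le k+o(1)\qquad\text{and}\qquad\mathsf{RoE}_{\mathcal A}(\infty)\le r+o(1)$$
exists if and only if some $\lambda\in[0,1]$ satisfies
$$k\ge R-\lambda(R-1-e)\qquad\text{and}\qquad r\ge R+\lambda\omega e .$$
For deterministic algorithms, the same holds with $\lambda\in\{0,1\}$. Every feasible pair is attained by a $(1+o(1))$-consistent algorithm.

Setting $r=R+\delta$ gives the formula in the abstract. For deterministic algorithms, the best achievable ratio jumps from $1+e$ to $R$ as $e$ passes $\delta/\omega$. The next theorem covers sublinear errors.

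**Theorem 5.3 (Brittleness at every scale).** Suppose $J(\mathcal A)\le RJ^\star+\Delta$ on $\mathcal C_T$. For every integer $1\le n\le T$, there is an instance with $J^\star=T$ and $\mathsf{DR}(\widetilde\pi)\le\varepsilon\le Dn$ on which
$$\frac{J(\mathcal A)}{J^\star}\ge R-\frac{(R-1)(\Delta+3D)}{\omega Dn}-\frac{3D}{T}.$$

If $\Delta=o(T)$, choose $n$ with $\Delta+1\ll n\ll T$. The advice then has ratio $1+o(1)$, while $\mathcal A$ has ratio at least $R-o(1)$.

For example, [1] obtains $\Delta=O(\sqrt{T\log T})$ under sub-Gaussian noise and bounded $q_T,\rho_T$. Every algorithm with that guarantee can lose the whole benefit of advice whose total error is $T^{0.51}$.

### 5.2 All Error Levels Simultaneously

**Theorem 5.4 (Permanent switching suffices).** Fix $T$ and an algorithm $\mathcal A$ with robustness at most $R+\delta$. There are distributions $\mu,\mu'$ on $[0,D]$ such that, for all $e\in[0,\infty]$:

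(a) $\displaystyle F_\mu(e)\le\mathsf{RoE}_{\mathcal A}(e)+\frac\delta g+\Big(4+\frac3g\Big)\frac DT$;

(b) $\displaystyle F_{\mu'}(e)\le\mathsf{RoE}^{\rm adv}_{\mathcal A}(e)+\frac{4D}T$.

By (a) and Theorem 5.1, no algorithm improves on a suitable permanent switch by more than $\delta/g+o(1)$ anywhere on its error curve. Here $g$ grows linearly with $L_Q$.

Part (b) has no such loss. If $\mathsf{RoE}^{\rm adv}_{\mathcal A}\le f$ for a nondecreasing concave $f$, then Theorem 5.1 and Jensen's inequality show that SWITCH$(\mu')$ achieves $f+o(1)$. On deterministic MDPs $\widetilde A$ is constant, so concavity is unnecessary there.

For linear $f$, the tradeoff has a closed form.

**Theorem 5.5 (Price of pursuing the advice).** Fix $\Lambda>1$. Among algorithms satisfying $\mathsf{DR}(\mathcal A)\le\Lambda\,\mathsf{DR}(\widetilde\pi)+o(T)$ on $\mathcal C_T$, the least asymptotic robustness is
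$$r(\Lambda)=1+\Lambda e_*,\qquad e_*=D\big(1-(1-1/\Lambda)^{1-\omega}\big).$$
It is attained by SWITCH$(\mu_*)$, where $\mu_*$ is supported on $[0,e_*]$ and
$$\mathbb P_{\mu_*}(\theta\ge e)=\Lambda-(\Lambda-1)(1-e/D)^{-1/(1-\omega)},\qquad 0\le e\le e_* .$$

For large $\Lambda$, we have $r(\Lambda)=R+\omega(R-1)/(2\Lambda)+O(\Lambda^{-2})$. Solving $e_*\le R-1$ shows that the guarantee
$$\mathsf{DR}(\mathcal A)\le\Lambda\min\{\mathsf{DR}(\widetilde\pi),\,(R-1)J^\star\}+o(T)$$
is achievable exactly when $\Lambda\ge\big(1-\omega^{1/(1-\omega)}\big)^{-1}$. As $\kappa\to\infty$, this threshold tends to the classical ski rental ratio $1.58\ldots$

## 6 Concluding Remarks

In the model of [1], Q-value advice removes the asymptotic tradeoff between consistency and robustness, but a tradeoff between smoothness and robustness remains. Each unit of tolerated relative error costs exactly $\omega$ in robustness. The permanent fallback in the revised PROP is also justified: once its threshold is raised and randomized, it attains both frontiers.

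**Limitations and Future Work.** We do not know whether the term $\delta/g$ in Theorem 5.4(a) is necessary. Theorems 5.2 and 5.5 have no such gap. Our examples use mixtures of $T+1$ actions; with $K+1$ actions, the same proofs lose an additive $O(1/K)$ in the ratios. The examples also have optimal values whose range over states is linear in $T$. We make no lower-bound claim for the finite-state or linear-quadratic subclasses in [1, Appendix A].

## References

[1] T. Li, Y. Lin, S. Ren, A. Wierman. Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions. NeurIPS 2023. We cite the revised arXiv:2307.10524, which corrects Lemma 4 and the proof of Theorem 5.4.

[2] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.

[3] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM*, 2021.

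[4] N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT 2022.

[5] S. Li, Y. Li, K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580.

[6] S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122.

[7] Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770.

[8] Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720.

[9] Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

[10] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[11] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS 2020.

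## Appendix A. The Hard Examples

Think of a machine with damage $h\ge0$. Running it costs $1$ when it is undamaged. When $h\ge1$, running it costs $\kappa$ and repairs one unit of damage. The baseline outsources the work at price $R$, while the idle machine deteriorates. The advice describes this system exactly, except that it ignores shocks. The agent must pay for repairs before it can learn whether a repaired machine would still suffer shocks.

**States and actions.** The state is $x=2^{-h}\in(0,1]$, with the usual metric on $x$ and with $x_0=1$. We write functions of the state in terms of $h$, and put $m(h)=\min\{h,1\}$.

Let $K=T$. An action $u$ is a probability vector on $\{0,1,\dots,K\}$, and the norm is $\frac\gamma2\|\cdot\|_1$. Write $y=1-u(0)$. The baseline always plays vertex $0$.

**Nominal model and advice.** The nominal cost and next damage are
$$c(h,y)=(1-y)R+y\big(1+Dm(h)\big),\qquad f(h,y)=h-y\,m(h)+g(1-y).$$
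Define
$$V_t(h)=T-t+\min\{Dh,\,(R-1)(T-t)\},\qquad \widetilde Q_t(h,u)=c(h,y)+V_{t+1}(f(h,y)).$$
Fix any greedy policy $\widetilde\pi$ for this advice.

**True model.** Take $j,n\in\{0,\dots,T\}$ and a hidden sequence $\sigma\in\{1,\dots,K\}^T$. In the instance $\mathcal M(j,n,\sigma)$, playing $u$ at time $t$ first raises the damage to $\hat h=h+d$, where
$$d=\big(1-u(\sigma_t)\big)\Big(\mathbf 1_{\{t<j\}}\,m(h)+\mathbf 1_{\{t<n\}}\big(1-m(h)\big)\Big)\in[0,1].\tag{1}$$
The cost is then $c(\hat h,y)$, and the next damage is $f(\hat h,y)$.

Shocks thus hit a damaged machine until time $j$ and an undamaged one until time $n$. The hidden action $\sigma_t$ avoids them. The spaces, initial state, baseline and advice do not depend on $(j,n,\sigma)$.

**Lemma 1.** Each $\mathcal M(j,n,\sigma)$ satisfies Assumptions 1–4 with $q_T=D$ and $\rho_T=b_T=\alpha_T=0$, and with $L_C,C_s$ depending only on $\kappa,R,\gamma,L_Q$. Moreover,
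$$\widetilde V_t=V_t^\star=V_t,\qquad J^\star=T,\qquad\varepsilon\le D\max\{j,n\},\qquad\mathsf{DR}(\widetilde\pi)\le Dn .$$

*Proof.* **Step 1. The advice.** Put $N=T-t$. Substituting the definitions and using $R-1+Dg=L_Q\gamma$ gives
$$\widetilde Q_t(h,u)=N+\min\big\{Dh+(1-y)L_Q\gamma,\ \ (R-1)(N-y)+yDm(h)\big\}.\tag{2}$$
The first entry has minimum $Dh$, attained at $y=1$. The second is affine in $y$ and equals $(R-1)N$ at $y=0$. At $y=1$, it is at least $Dh$ if $h\le1$, and at least $(R-1)N$ if $h\ge1$. Hence $\widetilde V_t=V_t$.

Both entries have slope in $y$ of absolute value at most $\max\{L_Q\gamma,D\}=L_Q\gamma$. Each coordinate of $u$ is $(1/\gamma)$-Lipschitz on the simplex. So $\widetilde Q_t$ is $L_Q$-Lipschitz in $u$.

**Step 2. The optimal values.** We use backward induction from $V_T=0$. If $V_{t+1}^\star=V_{t+1}$, then $Q_t^\star(h,u)=\widetilde Q_t(\hat h,u)$. By (2), $\widetilde Q_t$ is nondecreasing and $D$-Lipschitz in $h$, so
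$$0\le Q_t^\star-\widetilde Q_t\le Dd\le D.$$
In particular, $V_t^\star\ge V_t$. Vertex $\sigma_t$ has $d=0$ and $y=1$, so its Q-value is at most $N+Dh$. Vertex $0$ has Q-value at most $RN$. Thus $V_t^\star=V_t$, and $J^\star=T$. Since $d=0$ for $t\ge\max\{j,n\}$, the bound on $\varepsilon$ follows.

At $h=0$, every minimizer of (2) has $y=1$. Such an action costs at most $1+D\mathbf 1_{\{t<n\}}$, and the next damage is $f(d,1)=0$. Hence $\mathsf{DR}(\widetilde\pi)\le Dn$.

**Step 3. Regularity.** The costs lie in $[1,\kappa]$. Transitions are deterministic, so $M_t=0$. Also, $U_t=R(T-t)\le RV_t^\star$.

As a function of $x$, $m(h)=\min\{\log_2(1/x),1\}$ is $3$-Lipschitz. Therefore $d$, $m(\hat h)=\min\{m(h)+d,1\}$ and the cost are Lipschitz in $(x,u)$. The next state is
$$x\cdot2^{-d+y\,m(\hat h)-g(1-y)}.$$
Its exponent is bounded and Lipschitz, so the transition is Lipschitz with some constant $L_f$. These constants depend only on $\kappa,R,\gamma,g$.

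Under the baseline, the transition is $x\mapsto2^{-g}\chi(x)$. According to the two indicators in (1), $\chi(x)$ is one of
$$x,\qquad x/2,\qquad x\max\{x,1/2\},\qquad\min\{x,1/2\}.$$
Each of these is at most $x$, is $2$-Lipschitz on $(0,1]$, and is $1$-Lipschitz on $(0,1/2]$. After $\lceil1/g\rceil$ baseline steps, the state stays in $(0,1/2]$. Hence $i$ consecutive baseline steps form a $2^{\lceil1/g\rceil-gi}$-Lipschitz map.

The baseline action is constant. Pushing couplings forward therefore gives Assumption 2(a), for every $p$, with the summable sequence
$$s(0)=1,\qquad s(i)=L_f\,2^{\lceil1/g\rceil-g(i-1)}\quad(i\ge1).\qquad\blacksquare$$

## Appendix B. Useful Lemmas

We drop the subscript $T$ from $q,b,\rho,\alpha$. Along a trajectory, put
$$a_t=Q_t^\star(x_t,u_t)-V_t^\star(x_t)\ge0,\qquad A_t=\sum_{i<t}a_i.$$
Telescoping the Bellman equation gives the pathwise performance-difference identity, also used in [1]:
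$$C_t+V_t^\star(x_t)=J^\star+A_t+M_t,\qquad0\le t\le T.\tag{3}$$

### B.1 Fallback Lemma

The first lemma bounds the cost of falling back to the baseline, however poor the earlier actions were. We apply restartability along the *optimal* trajectory, then transfer the bound to the agent's trajectory by Wasserstein robustness.

**Lemma 2 (Fallback Lemma).** For every instance in $\mathcal C_T$, every policy $\pi$ and every stopping time $\tau\le T$,
$$\mathbb E\big[U_\tau(x_\tau)-R(J^\star-\tau)\big]^+\le Rb+\rho+O\big(T\sqrt\alpha+\sqrt T\big).$$

*Proof.* **Step 1. Sensitivity of the baseline.** For $w=(x,u)$, let $\overline U_t(w)$ be the expected cost of playing $u$ at time $t$ and following the baseline afterward. Put $L_0=L_CC_s\gamma$.

Given $w\ne w'=(x',u')$, let $\eta=\min\{1,(\gamma/\|w-w'\|)^p\}$. Compare the point mass at $w$ with the law that moves mass $\eta$ from $w$ to $w'$. Their $W_p$ distance is at most $\gamma$. Assumptions 1 and 2(a) therefore give
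$$\eta\,|\overline U_t(w)-\overline U_t(w')|\le L_0 .$$
Applied to two pairs with the same state, this yields $|\overline U_t(x,u)-U_t(x)|\le L_0$. Consequently,
$$|U_t(x)-U_t(x')|\le L_0\big(3+\|w-w'\|^p/\gamma^p\big).\tag{4}$$

**Step 2. A fixed time.** We use the hybrid argument from the Perturbation Lemma of [1]. Let hybrid $i$ follow $\pi$ through time $i$ and the baseline afterward. Hybrids $i-1$ and $i$ can be coupled to share their state at time $i$, where their actions differ by at most $\gamma$. At time $t\ge i$, their state-action laws are thus within $s(t-i)\gamma$.

Summing over $i$, the time-$t$ law of any policy is within $C_s\gamma$ of the baseline's. So the laws under $\pi$ and under an optimal policy $\pi^\star$ are within $2C_s\gamma$ of each other.

Set $v_t=R(J^\star-t+b)+\rho\ge0$. Under $\pi^\star$ we have $A_t=0$ and $C_t\ge t$. By (3) and Assumptions 2(b) and 4, $U_t(x_t)\le v_t$ with probability at least $1-\alpha$ under $\pi^\star$. Always $U_t\le\kappa T$. Integrating (4) over couplings of the two laws gives
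$$\mathbb E_\pi[U_t(x_t)-v_t]^+\le\alpha\kappa T+L_1,\qquad L_1=L_0\big(3+(2C_s)^p\big).\tag{5}$$

**Step 3. A stopping time.** We may assume that $\pi$ follows the baseline from time $\tau$ onward, since this does not change the quantity being bounded. Let
$$B=\big\lceil\max\{T\sqrt\alpha,\sqrt T\}\big\rceil,\qquad\tau'=\min\{T,\,B\lceil\tau/B\rceil\}.$$
With $\mathcal F_\tau$ the history through $x_\tau$, we have
$$U_\tau(x_\tau)\le\kappa B+\mathbb E[U_{\tau'}(x_{\tau'})\mid\mathcal F_\tau],\qquad v_{\tau'}\le v_\tau.$$
The time $\tau'$ takes at most $T/B+1$ values below $T$, and $U_T=0\le v_T$. Jensen's inequality and (5) give
$$\mathbb E[U_\tau(x_\tau)-v_\tau]^+\le\kappa B+(T/B+1)(\alpha\kappa T+L_1)=O\big(T\sqrt\alpha+\sqrt T\big).$$
Adding $Rb+\rho$ proves the lemma. $\blacksquare$

### B.2 Reduction Lemma

The second lemma extracts a purchase time from an arbitrary algorithm. It is the last time the machine is nearly repaired, in the instance where shocks to an undamaged machine never stop.

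**Lemma 3 (Reduction Lemma).** Fix $T$, $j$ and an algorithm $\mathcal A$. There is a random variable $\ell\in[T]$ such that, for every $n\in\{0,\dots,T\}$, some instance $\mathcal M(j,n,\sigma)$ satisfies
$$J(\mathcal A)\ge\mathbb E\Big[(T+Dn)\mathbf 1_{\{\ell\ge n\}}+(RT+\omega D\ell)\mathbf 1_{\{\ell<n\}}\Big]-\frac{\omega D}{1+g}\,\mathbb E\big[\min\{\ell,n\}-j\big]^+-3D.\tag{6}$$
If $\mathcal A$ is deterministic, $\ell$ can be taken constant.

*Proof.* **Step 1. The reference run.** Draw the $\sigma_t$ independently and uniformly, and run $\mathcal A$ on $\mathcal M(j,T,\sigma)$. Let $h_t,u_t,y_t$ refer to this run, and put
$$z_t=u_t(\sigma_t),\qquad Z=\sum_{t\in[T]}z_t.$$
The action $u_t$ depends only on the algorithm's random seed and $\sigma_0,\dots,\sigma_{t-1}$. Hence $\mathbb EZ\le T/K=1$. If $\mathcal A$ is deterministic, instead choose each $\sigma_t$ in turn so that $u_t(\sigma_t)\le1/K$. This gives a fixed sequence with $Z\le1$.

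Let $\ell$ be the last $t\in[T]$ with $h_t<1$. It exists because $h_0=0$.

**Step 2. The cost of keeping the damage small.** In the reference run, (1) gives $m(\hat h_t)\ge1-z_t$ and $d_t\ge\mathbf 1_{\{t<j\}}(1-z_t)$. Since $\kappa-R=\omega D$, it follows that
$$c_t\ge R+\omega Dy_t-Dz_t,\qquad h_{t+1}\ge h_t+\mathbf 1_{\{t<j\}}-z_t+g-(1+g)y_t .$$
Suppose $h_t<1$. Summing the second inequality yields
$$\sum_{i<t}y_i\ge\psi(t)-(1+Z),\qquad\psi(t):=\frac{\min\{t,j\}+gt}{1+g}=t-\frac{[t-j]^+}{1+g}.$$
Summing the first then gives, for every $t'$ with $t\le t'\le T$,
$$C_{t'}\ge Rt'+\omega D\psi(t)-D(1+2Z).\tag{7}$$

**Step 3. Coupling.** Run $\mathcal A$ on $\mathcal M(j,n,\sigma)$ with the same seed and the same $\sigma$. By (1), this instance has the same costs and transitions as the reference instance unless both $t\ge n$ and $h<1$.

If $\ell<n$, the two runs coincide throughout. By (7) with $t=\ell$ and $t'=T$, the total cost is at least
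$$RT+\omega D\psi(\ell)-D(1+2Z).$$

If $\ell\ge n$, let $t_1$ be the first $t\ge n$ with $h_t<1$. The runs coincide before $t_1$, and each later step costs at least $1$. Apply (7) with $t=t'=t_1$. Since $\psi$ is increasing, the total cost is at least
$$T+(R-1)n+\omega D\psi(n)-D(1+2Z).$$

Now use $R-1+\omega D=D$ and take expectations. This proves (6) on average over $\sigma$, and hence for some $\sigma$. $\blacksquare$

## Appendix C. Upper Bound Analysis

### C.1 Proof of Theorem 5.1

Consider the trajectory that follows $\widetilde\pi$ for all $T$ steps, and set $\widetilde A=A_T$. Along it,
$$a_t=(Q_t^\star-\widetilde Q_t)(x_t,u_t)+(\widetilde V_t-V_t^\star)(x_t).$$
Thus $a_t\le2q$ and $0\le\widetilde A\le\varepsilon$. By (3), $\mathbb E\widetilde A=\mathsf{DR}(\widetilde\pi)$.

Fix $\theta$. The switching time $\tau\ge1$ is a stopping time of this trajectory. The expected cost of the algorithm is $\mathbb EX$, where $X=C_\tau+U_\tau(x_\tau)$.

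Work on the event $\mathcal E=\{\max_t|M_t|\le b\}$. By (3) and Assumption 3,
$$|G_t-A_t|\le2q+b\quad(t\in[T]),\qquad J^\star\le\widetilde V_0(x_0)+q\le J^\star+2q.\tag{8}$$

**Smoothness Analysis.** If $\widetilde A\le\theta J^\star$, then (8) shows that the threshold is never crossed. So $\tau=T$, and
$$X=C_T\le J^\star+\widetilde A+b.\tag{9}$$

**Robustness Analysis.** Whatever the value of $\widetilde A$, the threshold was not crossed at time $\tau-1$. By (8) and $a_{\tau-1}\le2q$,
$$A_\tau\le\theta J^\star+(2D+6)q+2b.\tag{10}$$
We bound $X$ in two ways. Restartability and (3) give
$$X\le RJ^\star+RA_\tau-(R-1)C_\tau+Rb+\rho.\tag{11}$$
Next, let $Y=[U_\tau(x_\tau)-R(J^\star-\tau)]^+$. Since $\tau\ge C_\tau/\kappa$,
$$X\le RJ^\star+(1-R/\kappa)C_\tau+Y.\tag{12}$$
Average (11) and (12) with the respective weights
$$\frac\omega R\qquad\text{and}\qquad1-\frac\omega R=\frac{\kappa(R-1)}{RD}.$$
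The terms in $C_\tau$ cancel, leaving
$$X\le RJ^\star+\omega A_\tau+b+\rho+Y.\tag{13}$$

By (9), (10) and (13), on $\mathcal E$ we have
$$X\le J^\star\varphi(\theta,\widetilde A/J^\star)+O(q+b+\rho)+Y.$$
The complement of $\mathcal E$ contributes at most $\alpha\kappa T$ to $\mathbb EX$, and Lemma 2 bounds $\mathbb EY$. Averaging over $\theta$ and dividing by $J^\star\ge T$ proves the theorem. The final assertion follows because $F_\mu$ is nondecreasing and $\widetilde A\le\varepsilon$. $\blacksquare$

## Appendix D. Tradeoff Analysis

### D.1 Proofs of Theorems 5.2 and 5.3

Fix $1\le n\le T$. Apply Lemma 3 with $j=n$, and let $\lambda_T=\mathbb P(\ell\ge n)$.

For $\mathcal M(n,n,\sigma)$, the positive-part term in (6) vanishes. So some instance with $\varepsilon\le Dn$ satisfies
$$J(\mathcal A)\ge\lambda_T(T+Dn)+(1-\lambda_T)RT-3D.\tag{14}$$
For $\mathcal M(n,T,\sigma)$, the right side of (6) is $RT+\omega D\,\mathbb E\psi(\ell)-3D$. Here $\psi\ge0$, and $\psi(\ell)\ge n$ whenever $\ell\ge n$. So some instance satisfies
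$$J(\mathcal A)\ge RT+\lambda_T\omega Dn-3D.\tag{15}$$
Both instances have $J^\star=T$.

**Theorem 5.3.** Inequality (15) gives $\lambda_T\le(\Delta+3D)/(\omega Dn)$. Inequality (14) gives $J(\mathcal A)/T\ge R-\lambda_T(R-1)-3D/T$. Combining them proves the claim.

**Theorem 5.2, necessity.** Take $n=\lfloor eT/D\rfloor$, divide (14) and (15) by $T$, and pass to a subsequence on which $\lambda_T\to\lambda$. This yields the two stated inequalities. For deterministic algorithms, every $\lambda_T$ lies in $\{0,1\}$.

**Theorem 5.2, sufficiency.** Let $\mu$ put mass $\lambda$ at $e$ and mass $1-\lambda$ at $0$. Then
$$F_\mu(0)=1,\qquad F_\mu(e)=R-\lambda(R-1-e),\qquad F_\mu(\infty)=R+\lambda\omega e.$$
Now apply Theorem 5.1. The algorithm is deterministic when $\lambda\in\{0,1\}$. $\blacksquare$

### D.2 Proof of Theorem 5.4

Given $\ell$ from Lemma 3, set $\theta=D(\ell+1)/T\in[0,D]$. For $e\in[0,\infty]$, let $n=\min\{T,\lfloor eT/D\rfloor\}$, so that $Dn\le eT$.

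If $\ell\ge n$, then $n<T$ and $e<D(n+1)/T\le\theta$. In this case $\varphi(\theta,e)\le1+D(n+1)/T$. If $\ell<n$, we use $\varphi(\theta,e)\le R+\omega\theta$. Together these show that the first expectation in (6) is at least
$$T\,\mathbb E\varphi(\theta,e)-D.\tag{16}$$

**(a)** Take $j=0$, and let $\mu$ be the law of $\theta$. Applying (6) to $\mathcal M(0,T,\sigma)$ and using robustness gives
$$\delta T\ge\frac{g}{1+g}\,\omega D\,\mathbb E\ell-3D.$$
So, for every $n$, the positive-part term in (6) is at most $(\delta T+3D)/g$. By Lemma 1, $\mathcal M(0,n,\sigma)$ has $\varepsilon\le eJ^\star$. Hence (6) and (16) give
$$T\,\mathsf{RoE}_{\mathcal A}(e)\ge TF_\mu(e)-4D-(\delta T+3D)/g .$$

**(b)** Take $j=T$, and let $\mu'$ be the law of $\theta$. The positive-part term vanishes. By Lemma 1, $\mathcal M(T,n,\sigma)$ has $\mathsf{DR}(\widetilde\pi)\le eJ^\star$. Hence $T\,\mathsf{RoE}^{\rm adv}_{\mathcal A}(e)\ge TF_{\mu'}(e)-4D$. $\blacksquare$

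### D.3 Proof of Theorem 5.5

For a distribution $\mu$ on $[0,D]$, put $S(e)=\mathbb P(\theta\ge e)$ and $H(e)=\mathbb E\min\{\theta,e\}$. The function $H$ is Lipschitz, with $H(0)=0$ and $H'=S$ almost everywhere. For $0\le e\le D$, the definition of $F_\mu$ gives
$$F_\mu(e)=R+\omega H(e)-(1-\omega)(D-e)S(e).\tag{17}$$

**Upper bound.** Let $S_*$ and $H_*$ correspond to $\mu_*$. The stated function $S_*$ decreases from $1$ to $0$ on $[0,e_*]$, so it defines a distribution. Differentiating (17) on this interval gives
$$F_{\mu_*}'=S_*-(1-\omega)(D-e)S_*'=\Lambda .$$
Hence $F_{\mu_*}(e)=1+\Lambda\min\{e,e_*\}$ for all $e\ge0$. Since $\mathbb E\widetilde A=\mathsf{DR}(\widetilde\pi)$, Theorem 5.1 gives both the regret bound and robustness $1+\Lambda e_*+o(1)$.

**Lower bound.** Suppose $\mathcal A$ satisfies the regret bound and has robustness at most $r+o(1)$. By Theorem 5.4(b), for each $T$ there is a distribution $\mu$ with
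$$F_\mu(e)\le1+\Lambda e+\zeta\quad(e\ge0),\qquad F_\mu(\infty)\le r+\zeta,$$
where $0\le\zeta=o(1)$.

Put $\Gamma=H-H_*$. Subtracting the two instances of (17) gives
$$\omega\Gamma-(1-\omega)(D-e)\Gamma'\le\zeta\qquad\text{almost everywhere on }[0,e_*].$$
It follows that $(D-e)^{\omega/(1-\omega)}\big(\omega\Gamma(e)-\zeta\big)$ is nondecreasing on this interval. Comparing its endpoints and using $\Gamma(0)=0$,
$$\omega\Gamma(e_*)-\zeta\ge-\zeta\Big(\frac D{D-e_*}\Big)^{\omega/(1-\omega)}=-\zeta(1-1/\Lambda)^{-\omega}.$$
By (17), $R+\omega H_*(e_*)=1+\Lambda e_*$. Therefore
$$r\ge F_\mu(\infty)-\zeta\ge R+\omega H(e_*)-\zeta\ge1+\Lambda e_*-\zeta(1-1/\Lambda)^{-\omega}.$$
Letting $T\to\infty$ gives $r\ge r(\Lambda)$. $\blacksquare$
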